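# Which Rank-Breakings Recover the True Order under Unknown Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-breaking keeps the pairwise comparisons between prescribed positions of each ranking. If the noise distribution of a random utility model is unknown, only the full breaking is sure to be consistent. We ask which breakings are sure to preserve the *order* of the alternatives, and obtain the following results for homogeneous location families.

1. Every pairwise majority is correct under every noise distribution if and only if the breaking is a *semiorder*, meaning that widening an edge always gives an edge. There is exactly one exception, which has three alternatives and comes from the 123 theorem of Alon and Yuster.
2. These same breakings, and no others, let the method of moments recover the order however badly the noise is misspecified. They also suffice for Bradley–Terry estimation.
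3. Strong stochastic transitivity survives if and only if the breaking is a *weak order*, again with exactly one exception.

## 1 Introduction

Consider $n$ agents who each rank the same $m$ alternatives by noisy perceptions of their utilities. A convenient way to fit such data is to fix a graph $G$ on the positions $1,\dots,m$, keep the comparisons along its edges, and fit a model for pairs. Azari Soufiani, Parkes and Xia [5] studied when this *breaking* is consistent. For the Plackett–Luce model (PL) there are several consistent breakings, but for symmetric noise only the complete graph is consistent.

Consistency concerns the numerical utilities, and it is useful when the noise distribution is known. Often the noise is unknown and only the order is wanted. An inconsistent breaking may then be harmless, while a breaking that is consistent for the assumed model may be harmful. For instance, one breaking that is consistent for PL reverses *every* pairwise majority when the noise is Cauchy and the utilities are close (Example 1). Which breakings are safe?

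**Our Contributions.** We answer this question for all graphs and all $m$. For $m\ge4$ the answer completes the following hierarchy, where $C_m=\frac1{m+1}\binom{2m}{m}$.

| Preserved under every noise distribution | Breakings | Number |
|---|---|---|
| Pairwise probabilities [5] | the linear order (full breaking) | $1$ |
| Strong stochastic transitivity (Theorem 3) | weak orders | $2^{m-1}-1$ |
| The true order (Theorem 2) | semiorders | $C_m-1$ |

For $m=3$, each of the last two rows gains one graph. We also prove three further results.

(1) The last row characterizes the breakings for which the generalized method of moments (GMM) returns the true order for every true noise and every assumed noise (Theorems 1 and 2).

(2) Assuming symmetric noise gains almost nothing. For $m\ge8$, a safe breaking must still be a semiorder apart from three specified edges (Theorem 4).

(3) For weights that depend smoothly on the distance between positions, we find exactly how fast the weights may decay (Theorem 5).

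**Related Work and Comparisons.** Consistent breakings were studied in [4, 5]. Khetan and Oh [7] treated partial orders under PL. Zhao and Xia [13] characterized consistent weighted breakings for PL and for a class of symmetric models.

The closest work on the order is by Ahmadi Fahandar, Hüllermeier and Couso [1]. They show that under PL, pairwise majorities stay correct for any distribution of the observed pair of positions. This reflects a classical transposition property of log-concave noise [6, 11]. Recent work on ranking with unknown noise also assumes log-concavity [3]. We drop that assumption, and then most breakings fail.

The coupling behind our sufficiency proof is the one used in bivariate characterizations of stochastic order [12]. Exchange arguments for pairwise estimators are also standard; see [10]. Necessity does not follow from these ideas, because all $m$ utilities in a counterexample must have the same shape. This constraint changes the answer, through an inequality of the type proved by Alon and Yuster [2] and extended by Li and Madiman [8]. Our use of arithmetic progressions is borrowed from the extremal example in [2].

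## 2 Preliminaries

**Random Utility Models.** A *noise density* is a bounded, continuous, everywhere positive probability density on $\mathbb R$. In its *homogeneous location family*, alternative $c$ has utility $U_c=\gamma_c+Z_c$, where the $Z_c$ are i.i.d. with that density. Agents independently rank the alternatives by decreasing utility. We write $r_c$ for the position of $c$.

We say that $a$ *passes* $d$ at $(k,k+1)$ when $a$ moves from position $k+1$ to $k$ and $d$ moves from $k$ to $k+1$. A function of the ranking is *odd* if exchanging two designated alternatives $a$ and $b$ changes its sign. An odd function has mean zero when $\gamma_a=\gamma_b$. Sums over $c$ exclude $a$ and $b$.

**Links.** The *link* of a noise density is $H(t)=2\Pr(t+Z>Z')-1$, where $Z,Z'$ are i.i.d. It is continuously differentiable, with $H(-t)=-H(t)$ and $H'>0$.

**Lemma 1.** *Every link satisfies $H(t+s)-H(t)<2H(s)$ for all $t\in\mathbb R$ and $s>0$.*

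The case $t=s$ reads $\Pr(|Z-Z'|<2s)<3\Pr(|Z-Z'|<s)$, which is the 123 theorem [2]. We claim no novelty for this variant. It is proved in Appendix A, as are Lemmas 4 and 6.

## 3 Breakings

A *breaking* is a graph $G$ on $\{1,\dots,m\}$ with at least one edge. Let $w_{ij}=1$ if $i<j$ and $\{i,j\}\in G$, and let $w_{ij}=0$ otherwise. Put $K(i,j)=w_{ij}-w_{ji}$. The frequency of $a\succ b$ in the broken data and the *margin* of $a$ over $b$ are
$$f^{ab}=E\,w_{r_ar_b},\qquad M^{ab}=f^{ab}-f^{ba}=E\,K(r_a,r_b).$$

**Definition 1.** *$G$ is* order-preserving *if, for every noise density and every $\vec\gamma$, the inequality $\gamma_a>\gamma_b$ implies $M^{ab}>0$. It is* strongly order-preserving *if $\gamma_a>\gamma_b$ also implies $M^{ac}\ge M^{bc}$ for every third alternative $c$.*

If discarded comparisons are replaced by fair coins, these conditions are weak and strong stochastic transitivity with respect to the true order.

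The following breakings appear in our results.

- **Semiorder breakings:** if $\{i,j\}\in G$ and $i'\le i<j\le j'$, then $\{i',j'\}\in G$. Equivalently, $w_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. These are the semiorders of Luce [9] that are compatible with the order of the positions.
- **Weak-order breakings:** the positions are cut into consecutive blocks, and $G$ joins the positions in different blocks. These are semiorders, and they include the top-$k$ breakings.
- **The path:** $m=3$ and $G=\{\{1,2\},\{2,3\}\}$. This is not a semiorder breaking.

A semiorder breaking is determined by the first neighbor $t_i>i$ of each position $i$, with $t_i=m+1$ if there is none. The possible sequences are the nondecreasing ones with $i<t_i\le m+1$. There are $C_m$ of them, one of which gives the empty graph.

**Example 1.** Let $m=6$ and $G=\{\{5,6\}\}$. This is a position-$k$ breaking, so it is consistent for PL [4]. Take standard Cauchy noise and $\vec\gamma=t\vec v$, where the $v_c$ are distinct. Let $s_i$ be the mean of the score $2z/(1+z^2)$ at the $i$th largest of six Cauchy variables. Differentiating at $t=0$ gives
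$$M^{ab}=\tfrac{t}{30}(v_a-v_b)(s_5-s_6)+o(t).$$
By symmetry and the substitution $z=\cot\pi u$,
$$s_5-s_6=s_1-s_2=\int_0^1\big[6(1-u)^5-30u(1-u)^4\big]\sin 2\pi u\,du=\frac3\pi\Big(1-\frac{15}{\pi^2}+\frac{45}{\pi^4}\Big)<0.$$
For small $t>0$, all fifteen majorities are therefore wrong.

**Example 2.** Let $m=3$ and write $H_{ab}=H(\gamma_a-\gamma_b)$ for the true link. We have $\Pr(a\succ c\succ b)-\Pr(b\succ c\succ a)=\Pr(a\succ c)-\Pr(b\succ c)$. Hence
$$M^{ab}_{\{1,3\}}=\tfrac12(H_{ac}-H_{bc}),\qquad M^{ab}_{\rm path}=H_{ab}-\tfrac12(H_{ac}-H_{bc}).\tag{1}$$
So Lemma 1 says precisely that the path is order-preserving.

## 4 A GMM Algorithm for Unknown Noise

We run the GMM algorithm of [5] with identity weights. Its moments are the pairwise probabilities of a *working* noise density, which may differ from the true one. No correction is made for the breaking.

> **Algorithm 1.**
> **Input:** a breaking $G$, a working link $H$, and $n$ rankings.
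> Let $X^{ab}$ be the average of $w_{r_ar_b}$ over the rankings.
> **Return** a vector $\vec x$ minimizing $\sum_{a\ne b}\big(X^{ab}-\tfrac12-\tfrac12H(x_a-x_b)\big)^2$.

The *population version* uses $f^{ab}$ in place of $X^{ab}$. Minimizers exist in the population version and, almost surely, for all large $n$; see the proof of Lemma 6. We call $\vec x$ *correctly ordered* if $x_a>x_b$ whenever $\gamma_a>\gamma_b$.

Correct majorities alone do not guarantee a correctly ordered fit, since third alternatives also affect $x_a-x_b$. The next lemma controls their effect.

**Lemma 2.** *Let $G$ be a semiorder breaking or the path, and let $\gamma_a>\gamma_b$. For all $\alpha_c,\beta_c\in[0,1]$,*
$$M^{ab}+\sum_c\big[\alpha_c(f^{ac}-f^{bc})+\beta_c(f^{cb}-f^{ca})\big]>0.\tag{2}$$

*Proof.* Let $G$ be a semiorder. The left side of (2) is the mean of the odd function
$$g=K(r_a,r_b)+\sum_c\big[\alpha_c(w_{r_ar_c}-w_{r_br_c})+\beta_c(w_{r_cr_b}-w_{r_cr_a})\big].$$
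Fix the noise and raise $\gamma_a$ from $\gamma_b$ to its actual value. Initially $Eg=0$.

When $a$ passes $b$, no term of $g$ decreases. When $a$ passes $c\neq b$ at $(k,k+1)$, put
$$u=w_{k,r_b}-w_{k+1,r_b}\ge0,\qquad v=w_{r_b,k+1}-w_{r_b,k}\ge0.$$
The only terms that can decrease are $\beta_cw_{r_cr_b}$ and $-\alpha_cw_{r_br_c}$, which lose $\beta_cu$ and $\alpha_cv$. Meanwhile $K(r_a,r_b)$ gains $u+v$. So $g$ never decreases.

Every single pass from every ranking has positive probability. For strictness it therefore suffices to find one pass that increases $g$. Let $\{i,j\}$, $i<j$, be a shortest edge. If $j=i+1$, let $a$ pass $b$ there. Otherwise $w_{i+1,j}=w_{i,j-1}=0$, and we fix any $c$.

- If $\beta_c<1$, let $a$ pass $c$ at $(i,i+1)$ with $b$ at $j$. The gain is at least $1-\beta_c$.
- If $\beta_c=1$, let $a$ pass $b$ at $(j-1,j)$ with $c$ at $i$. The gain is at least $2$.

For the path, the left side of (2) is affine in $(\alpha_c,\beta_c)$, so we check the four corners. At $(0,0)$ it is positive by Example 2. Expanding over the six rankings shows that at $(1,0)$, $(0,1)$ and $(1,1)$ it equals, respectively, the margin for $\{\{1,3\},\{2,3\}\}$, the margin for $\{\{1,2\},\{1,3\}\}$, and twice the margin for $\{\{1,3\}\}$. These three graphs are semiorders. □

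**Theorem 1.** *Let $G$ be a semiorder breaking or the path. Let $\ell$ be differentiable, with $\ell'<0$ and*
$$\ell(t)-\ell(t+s)\le\ell(-s)-\ell(s)\qquad(t\in\mathbb R,\ s>0).\tag{3}$$
*Let $R$ be a differentiable symmetric function of $\vec x$. For any true noise density, almost surely for all large $n$, every minimizer of*
$$L(\vec x)=\sum_{a\ne b}X^{ab}\ell(x_a-x_b)+R(\vec x)$$
*is correctly ordered. The same holds for the population version.*

*Proof.* Condition (2) amounts to finitely many strict linear inequalities, one for each pair and each corner. By the law of large numbers, it eventually holds with $X$ in place of $f$. Let $\gamma_a>\gamma_b$.

Suppose $s=x_b-x_a>0$, and put $\lambda=\ell(-s)-\ell(s)>0$. Exchanging $x_a$ and $x_b$ lowers $L$ by $\lambda$ times the left side of (2), with
$$\lambda\alpha_c=\ell(x_a-x_c)-\ell(x_b-x_c),\qquad \lambda\beta_c=\ell(x_c-x_b)-\ell(x_c-x_a).$$
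By (3), $\alpha_c,\beta_c\in[0,1]$. So $\vec x$ is not a minimizer.

Suppose $x_a=x_b$, and put $\lambda=-2\ell'(0)$. Then $\partial_bL-\partial_aL$ is $\lambda$ times the left side of (2), with $\lambda\alpha_c=-\ell'(x_a-x_c)$ and $\lambda\beta_c=-\ell'(x_c-x_a)$. Dividing (3) by $s$ and letting $s\to0$ shows that $\alpha_c,\beta_c\in[0,1]$. So $\vec x$ is not stationary. □

**Corollary 1.** *For these breakings and any true noise density, Algorithm 1 recovers the order with any working link. So does the Bradley–Terry maximum likelihood estimator applied to the broken data.*

*Proof.* For Algorithm 1, expand the squares and take $\ell=-H$. Then (3) follows from Lemma 1. For Bradley–Terry, $\ell(t)=\log(1+e^{-t})$ is $1$-Lipschitz and $\ell(-s)-\ell(s)=s$. □

## 5 Which Breakings Preserve the Order?

We first develop a way to build counterexamples in which all alternatives share one noise density. We then use it to prove the characterizations.

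### 5.1 The Core Lemmas

Let $G^*$ be the image of $G$ under $i\mapsto m+1-i$. The following reflection is also used in [5].

**Lemma 3.** *Each property in Definition 1 holds for $G$ if and only if it holds for $G^*$. This remains true if only symmetric noise is allowed. It is also true of the property that the population version of Algorithm 1 is always correctly ordered.*

*Proof.* Negating $\vec\gamma$ and the noise reverses the ranking. If we also replace $G$ by $G^*$, then $f^{ab}$ and $f^{ba}$ are exchanged. Thus the margins and the minimizers change sign. □

Our counterexamples use noise that is usually small but occasionally jumps to one of finitely many levels. A tiny advantage for $a$ then matters mainly when $a$ and another alternative land at the same level.

A *test* consists of:

- a vector $\vec z$ with $z_a=z_b=0$ and all other coordinates nonzero;
- a nonzero function $\nu\ge0$ on $\mathbb R$, whose support is finite and contains no coordinate of $\vec z$.

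Fix an odd $g$. Let $\Delta_d(y)$ be the expected change in $g$ when $a$ passes $d$ at utility level $y$, while every other alternative $e$ has utility $z_e$. Ties among those others are broken uniformly at random. Define
$$Q(g)=\sum_y\Big[\tfrac12\nu(y)^2\Delta_b(y)+\sum_{d\ne a,b}\nu(y)\,\nu(y-z_d)\,\Delta_d(y)\Big].\tag{4}$$

**Lemma 4.** *Suppose a test has $Q(g)<0$. Then there are homogeneous location models with $\gamma_a>\gamma_b$, indexed by $\varepsilon\downarrow0$, such that:*

1. *$\varepsilon^{-2}E_\varepsilon g$ converges to a negative number;*
2. *$E_\varepsilon g'=O(\varepsilon^2)$ for every odd $g'$;*
3. *the law of the ranking converges to that of a normal model with parameter $\vec z$.*

*Each noise density is a finite mixture of normals, and it is symmetric if $\nu$ is.*

Write $g_0=K(r_a,r_b)$, and put $\delta_{ij}=w_{ij}-w_{i+1,j}$ for $j\ge i+2$.

**Lemma 5.** *Let $i+2\le j\le h\le m$ and $q\in\{j-i-1,\ h-j+1\}$. There are tests indexed by $N\to\infty$ with*
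$$Q(g_0)/N\to w_{i,i+1}+q\,\delta_{ij}.\tag{5}$$
*There are also tests with symmetric $\nu$ and*
$$Q(g_0)/N\to w_{i,i+1}+w_{h-1,h}+q\,(\delta_{ij}+w_{j-2,h}-w_{j-2,h-1}).\tag{6}$$

*Proof.* Let $N\ge3$. Place $i-1$ alternatives at $3N$ and $m-h$ at $-3N$. Place the remaining $h-i-1$ alternatives other than $a,b$ as follows.

- For $q=j-i-1$, put $q$ of them at $1$ and the rest at $-\frac12$.
- For $q=h-j+1$, put $q$ of them at $-1$ and the rest at $\frac12$.

For (5), let $\nu$ be the indicator of $\{2,\dots,N+1\}$. All passes occur at $(i,i+1)$, so the terms for $b$ in (4) sum to $Nw_{i,i+1}$. The only other contributing alternatives $d$ are the $q$ at $\pm1$, each through $N-1$ levels. Apart from $a$ and such a $d$, exactly $j-3$ alternatives lie above $b$. So $b$ is at position $j$, and $\Delta_d=\delta_{ij}$.

For (6), add the levels $-2,\dots,-(N+1)$. No $z_d$ is a difference of two levels of opposite signs. At the new levels, passes occur at $(h-1,h)$, and $b$ is at position $j-2$ when $a$ passes one of the $q$ alternatives. The added terms total $Nw_{h-1,h}+(N-1)q(w_{j-2,h}-w_{j-2,h-1})$. □

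The last lemma turns a wrong majority into a wrong estimate.

**Lemma 6.** *Suppose a test has $Q(g_0)<0$. Then, for some true model and some working link, the population version of Algorithm 1 has a minimizer that is not correctly ordered.*

### 5.2 Results for Arbitrary Noise

**Theorem 2.** *For any $m\ge2$ and any breaking $G$, the following are equivalent.*

1. *$G$ is a semiorder breaking or the path.*
2. *$G$ is order-preserving.*
3. *For every true noise density, every $\vec\gamma$ and every working link, all minimizers in the population version of Algorithm 1 are correctly ordered.*

*Proof.* Statement 1 implies the other two by Lemma 2 and Corollary 1. Suppose statement 1 fails. By Lemmas 3, 4 and 6, it suffices to find a test with $Q(g_0)<0$ for $G$ or for $G^*$.

Some edge has a one-step widening that is not an edge. After reflecting if necessary, we have $\delta_{ij}=-1$ for some $i,j$. Apply (5) with $h=m$ and both choices of $q$. One of the limits is negative unless
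$$j-i-1=m-j+1=w_{i,i+1}=1.$$
In that case $(i,j)=(m-2,m)$, and $G$ contains $\{m-2,m-1\}$ and $\{m-1,m\}$ but not $\{m-2,m\}$. Then $G^*$ has $\delta_{13}=-1$. The same argument gives a negative test for $G^*$ unless $(1,3)=(m-2,m)$. But then $m=3$ and $G$ is the path, which was excluded. □

**Theorem 3.** *A breaking $G$ is strongly order-preserving if and only if it is a weak-order breaking, or $m=3$ and $G=\{\{1,3\}\}$.*

*Proof.* The function $g_c=K(r_a,r_c)-K(r_b,r_c)$ is odd and has mean $M^{ac}-M^{bc}$. For a semiorder, $g_c$ does not decrease when $a$ passes an alternative other than $c$. When $a$ passes $c$ at $(k,k+1)$, it changes by
$$2w_{k,k+1}-\big[K(r_b,k+1)-K(r_b,k)\big].\tag{7}$$
For a weak order, (7) is zero if $k$ and $k+1$ share a block, and is at least $1$ otherwise. Raising $\gamma_a$ as in Lemma 2 gives $Eg_c\ge0$.

For $m=3$ and $G=\{\{1,3\}\}$, equation (1) gives $Eg_c=M^{ab}_{\rm path}>0$. With Theorem 2, this proves sufficiency.

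For the path, (1) gives $Eg_c=\frac32(H_{ac}-H_{bc})-H_{ab}$, which is negative for large $\gamma_c$. By Theorem 2, it remains to consider a semiorder $G$ that is not a weak order.

Cut the positions between $k$ and $k+1$ whenever $w_{k,k+1}=1$. All pairs in different blocks are edges, so there must also be an edge inside a block. A shortest such edge $\{i,j\}$ has $j\ge i+2$ and
$$w_{i,i+1}=w_{j-1,j}=w_{i+1,j}=w_{i,j-1}=0.$$
If $i\ge m-2$ and $j\le3$, then $m=3$ and $G=\{\{1,3\}\}$. Otherwise, after reflecting, we may assume $i\le m-3$.

We build a test for $g_c$. Of the alternatives other than $a,b,c$, place $i-1$ at $100$. Place the other $m-i-2$ at distinct nonzero points of $(-1,1)$, with $j-i-2$ of them positive. Let $\nu(3)=\frac12$ and $\nu(3-z_c)=1$, with $\nu=0$ elsewhere. We choose $z_c$, different from $0$ and from $\pm z_d$ for all $d\ne c$, so that $\Delta_b(3-z_c)=0$.

- **Case 1:** $\delta_{ir}=0$ for some $r\ge i+2$. Choose $z_c\in(-1,1)$ below exactly $r-i-2$ of those $m-i-2$ points. Then $a$ passes $b$ at $(i,i+1)$ with $c$ at $r$, and $\Delta_b(3-z_c)=2\delta_{ir}=0$.
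- **Case 2:** $\delta_{ir}=1$ for all $r\ge i+2$. Then $w_{i,m-1}=w_{im}=1$. Choose $z_c=6$. Now $a$ passes $b$ at $(m-1,m)$ with $c$ at $i$, and $\Delta_b(-3)=2(w_{im}-w_{i,m-1})=0$.

In both cases only two terms of (4) remain. We have $\Delta_b(3)\le2$. When $a$ passes $c$ at level $3$, the pass is at $(i,i+1)$ and $b$ is at $j$, so $\Delta_c(3)=-1$ by (7). Hence $Q(g_c)\le\frac14-\frac12<0$, and Lemma 4 applies. □

**Example 3.** The top-3 breaking in the experiments of [5] is inconsistent for normal noise, yet it is strongly order-preserving. The only order-preserving single edge is $\{1,m\}$, which [5] shows to be inconsistent in every location family with full support when $m\ge3$.

### 5.3 Results for Symmetric Noise and Weighted Breakings

**Theorem 4.** *Let $m\ge8$. Suppose that $\gamma_a>\gamma_b$ implies $M^{ab}>0$ for every symmetric noise density. Then $G\cup\{\{1,m\},\{2,m\},\{1,m-1\}\}$ is a semiorder breaking.*

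*Proof.* Suppose $\delta_{ij}=-1$. In each of the following cases we give a symmetric test with $Q(g_0)<0$, which Lemma 4 forbids.

- **Case 1:** $i\ge3$. Let $\nu$ be the indicator of $\{-2,2\}$. Place $i$ alternatives at $4$, $j-i-2$ at $\frac12$, and $m-j$ at $-\frac12$. Each alternative at $4$ contributes $\delta_{ij}$ at level $2$. So $Q(g_0)\le2-i<0$.
- **Case 2:** $j\le m-3$. A zero-one sequence cannot increase twice in a row, so $w_{j-2,h}\le w_{j-2,h-1}$ for some $h\in\{j+2,j+3\}$. With $q=h-j+1\ge3$, the limit (6) is at most $2-q<0$.
- **Case 3:** $i\le2$ and $m-2\le j\le m-1$. Argue as in Case 2, with $h\in\{j,j+1\}$ and $q=j-i-1\ge m-5\ge3$.

Thus $(i,j)$ is $(1,m)$ or $(2,m)$. Applying this also to $G^*$ shows that every missing one-step widening of an edge is among the three listed pairs. Those pairs are themselves closed under widening. □

Definition 1 and Lemma 4 apply unchanged to nonnegative weights $w_{ij}$, as considered in [13]. With weights, the exceptional path belongs to a family that exists for every $m$.

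**Theorem 5.** *Let $\varphi:[0,1]\to[0,\infty)$ be continuously differentiable with $\varphi(0)=1$. The weights $w_{ij}=\varphi\big(\frac{j-i-1}{m-2}\big)$, $i<j$, are order-preserving for every $m\ge3$ if and only if $\varphi'\ge-1$ everywhere.*

*Proof.* If $\varphi'\ge-1$, write $\varphi(t)=(1-t)+\psi(t)$, where $\psi$ is nonnegative and nondecreasing. The weights given by $\psi$ are a nonnegative combination of the semiorders $\{\{i,j\}:j-i\ge k\}$. The weight given by $1-t$ is the fraction of other alternatives that do not lie between $a$ and $b$. Its margin is the average over $c$ of the path margin on $\{a,b,c\}$, which is positive when $\gamma_a>\gamma_b$.

Conversely, suppose $\varphi'(t)<-1$, where we may take $t\in(0,1)$. Place $p=\lfloor t(m-2)\rfloor$ alternatives at $1$ and $m-2-p$ at $-1$, and let $\nu$ be the indicator of $\{2,\dots,N+1\}$. Counting as in Lemma 5,
$$Q(g_0)/N\to1+p\,\delta_{1,p+2}+(m-2-p)\,\delta_{1,p+3}.$$
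As $m\to\infty$, the right side tends to $1+\varphi'(t)<0$. Lemma 4 completes the proof. □

**Remark:** Theorem 1 lets one discard many comparisons and misspecify the noise without losing the order. The converse in Theorem 2 ranges over all working links, so one fixed estimator may tolerate further breakings.

## 6 Future Work

Three classifications remain open: the breakings that are safe for the Bradley–Terry estimator alone, the role of the three edges in Theorem 4, and the full cone of order-preserving weights.

## A Proofs

**Proof of Lemma 1.** Let $I=(t,t+s)$ and
$$k(u)=2\cdot\mathbf 1(|u|<s)-\mathbf 1(u\in I)-\mathbf 1(-u\in I).$$
For a probability measure $\mu$, put $V(x)=\int k(x-y)\,d\mu(y)$ and $\mathcal E(\mu)=\int V\,d\mu$. For the noise distribution, $\mathcal E(\mu)=2H(s)-[H(t+s)-H(t)]$.

Suppose $J$ has the largest mass among open intervals of length $s$. For $x\in J$,
$$V(x)\ge2\mu\big((x-s,x+s)\big)-2\mu(J)\ge0.\tag{8}$$

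First let $\mu$ minimize $\mathcal E$ among probability measures on a given finite set. The first-order conditions give $V=\mathcal E(\mu)$ on the support of $\mu$. This support meets $J$, so $\mathcal E(\mu)\ge0$. Hence $\mathcal E\ge0$ for all finitely supported measures.

For general $\mu$, the empirical measure of $N$ samples has expected value of $\mathcal E$ equal to $(1-\frac1N)\mathcal E(\mu)+k(0)/N$. Letting $N\to\infty$ gives $\mathcal E(\mu)\ge0$.

Finally, suppose $\mu$ has a noise density and $\mathcal E(\mu)=0$. Mixing in a point mass at $x$ with weight $\eta$ gives $2\eta(1-\eta)V(x)+\eta^2k(0)\ge0$, so $V(x)\ge0$. Since $V$ is continuous and integrates to zero against a positive density, $V\equiv0$. But a heaviest interval $J$ exists, and the second inequality in (8) is strict because the density is positive. This is a contradiction. □

**Proof of Lemma 4.** Scaling $\nu$ does not change the sign of $Q$, so let it have total mass one. Fix $\sigma>0$ and put $\theta=\varepsilon^3$. Let the $\xi_d$ be standard normal and the $Y_d$ have law $\nu$, all independent. Independently, each alternative $d$ is

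- *ordinary* with probability $1-\varepsilon$, in which case $Z_d=\sigma\xi_d$;
- *rare* with probability $\varepsilon$, in which case $Z_d=Y_d+\theta^2\xi_d$.

Set $\gamma_a=\theta$, $\gamma_b=0$, and $\gamma_d=z_d+\theta/2$ otherwise. Claim 3 and the statements about the density are immediate.

Let $\vec U'$ be obtained from $\vec U$ by lowering $U_a$ by $\theta$. For any odd $g'$ we have $E_\varepsilon g'=E[g'(\vec U)-g'(\vec U')]$. The difference vanishes unless some $U_d$, $d\ne a$, lies in $(Z_a,Z_a+\theta)$.

The probability that this happens with $a$ or $d$ ordinary is $O(\theta)$, since the ordinary density is bounded. The probability of three or more rare alternatives is $O(\varepsilon^3)$. Up to an error $O(\varepsilon^3)$, we may therefore restrict to the events that $a$ and one other alternative $d$ are the only rare ones. Each such event has probability $\varepsilon^2(1+O(\varepsilon))$.

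Condition on this event and on $Y_a=y$, $Y_d=y'$. With probability tending to one, $\theta^2|\xi_a|$ and $\theta^2|\xi_d|$ are below $\theta/4$, and no ordinary utility is within $2\theta$ of $y$. For small $\varepsilon$, the move from $\vec U'$ to $\vec U$ then has the following effect.

- If $d\ne b$, then $a$ passes $d$ exactly when $y'=y-z_d$.
- If $d=b$, then $a$ passes $b$ exactly when $y'=y$ and $\xi_b>\xi_a$. The last condition has probability $\frac12$.

No other pass occurs. Hence $\varepsilon^{-2}E_\varepsilon g'\to Q_\sigma(g')$, where $Q_\sigma$ is (4) with the other utilities $z_e$ replaced by $z_e+\sigma\xi_e$. Because no $z_e$ lies in the support of $\nu$, we have $Q_\sigma(g)\to Q(g)$ as $\sigma\to0$. Choosing $\sigma$ with $Q_\sigma(g)<0$ gives claims 1 and 2. □

**Proof of Lemma 6.** Up to a positive factor and an additive constant, the population objective is
$$S(\vec x)=\sum_{\{d,e\}}\big(M^{de}-H(x_d-x_e)\big)^2.$$
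Normalize $x_b=0$.

*Existence and stability of minimizers.* Suppose $\max|M^{de}|<H(T)$. If two consecutive sorted coordinates of $\vec x$ are more than $T$ apart, shrinking that gap to $T$ strictly lowers $S$. So minimizers exist and lie in $[-mT,mT]^m$. This applies whenever $\max|M^{de}|<1$, which holds for all population margins and, eventually, for empirical ones.

It follows that if $M$ converges to such a matrix and $H$ converges uniformly to a link, the minimizers stay bounded. Their limit points minimize the limiting objective.

Now assume for contradiction that all minimizers are correctly ordered for all true models and working links. Let $M_\varepsilon\to M_0$ be the margins of the models in Lemma 4. By claims 1 and 2, there is a constant $B>0$ such that, for small $\varepsilon$,
$$M_\varepsilon^{ab}<0,\qquad\sum_c|M_\varepsilon^{ac}-M_\varepsilon^{bc}|\le B\,|M_\varepsilon^{ab}|.\tag{9}$$

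*Choice of the working link.* Let $H_0$ be the standard normal link. The matrix $M_0$ comes from a normal model in which $z_c\ne z_b$ for all $c\notin\{a,b\}$. By our assumption and compactness, there is $\rho>0$ such that every minimizer for $(M_0,H_0)$ has $|x_c|>3\rho$ for all such $c$.

Let $H_\kappa$ be the link of $(1-\kappa)\mathcal N(0,1)+\kappa\,\mathcal N(0,\kappa^6)$. Writing $\phi_v$ for the centered normal density of variance $v$,
$$\tfrac12H_\kappa'=(1-\kappa)^2\phi_2+2\kappa(1-\kappa)\phi_{1+\kappa^6}+\kappa^2\phi_{2\kappa^6}.$$
As $\kappa\to0$, we have $H_\kappa\to H_0$ uniformly and $H_\kappa'(0)\to\infty$, while $H_\kappa'$ stays bounded on $|t|\ge\rho$. We can therefore fix $H=H_\kappa$ so that every minimizer for $(M_0,H)$ has $|x_c|>2\rho$ for all $c\notin\{a,b\}$, and
$$BD<2H'(0),\qquad\text{where }D=\sup_{|t|\ge\rho}H'(t).$$

Every minimizer for $(M_0,H)$ also has $x_a=x_b$. Indeed, $a$ and $b$ are exchangeable under $M_0$. With the other coordinates fixed, $S$ is thus $u(x_a)+u(x_b)+H(x_a-x_b)^2$ plus a constant, for one function $u$. If $x_a\ne x_b$, moving both to the value with smaller $u$ lowers $S$.

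*The exchange.* Let $\vec x$ be a minimizer for $(M_\varepsilon,H)$, and put $s=x_a-x_b$. By assumption $s>0$. By stability, $s\to0$ as $\varepsilon\to0$, and eventually $|x_c|>2\rho$ for all $c\notin\{a,b\}$. Exchanging $x_a$ and $x_b$ changes $S$ by
$$4H(s)M_\varepsilon^{ab}+2\sum_c\big[H(s-x_c)-H(-x_c)\big](M_\varepsilon^{ac}-M_\varepsilon^{bc}).$$
Once $s<\rho$, each bracket lies in $[0,sD]$. By (9), the change is at most
$$-2s\,|M_\varepsilon^{ab}|\,\big(2H(s)/s-BD\big),$$
which is negative for small $\varepsilon$. This contradicts the minimality of $\vec x$. □
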